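# Adaptive Randomized Coordinate Descent with Forgetting: Convergence Thresholds for Large Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive randomized coordinate descent (ARCD) tracks an exponentially weighted least-squares (LS) or lasso solution with $N$ unknowns by making $R$ coordinate steps per sample. Its convergence was proved for the forgetting factor $\lambda=1$. We study $\lambda<1$. For persistently exciting data we give a sufficient condition that contains the known theorems. The main results concern independent white inputs, $\lambda=1-c/N$, fixed $R$ and large $N$. For equal probabilities and a class of sub-Gaussian inputs, we compute the limiting exponential rate of the noiseless LS error. It changes sign at an explicit threshold $c_*(R)=\log R+(1+o(1))\sqrt{\log R}$. Below it, the error is also stable under noise and bounded lasso penalties. For Gaussian inputs and $0<p<1$, the number of steps that guarantees noiseless LS convergence for every adaptation rule with probabilities at least $p/N$ is $e^{(2+o(1))c}$ as $c\to\infty$. Equal probabilities need only $e^{(1+o(1))c}$ steps.**

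***Index Terms*—adaptive algorithms, coordinate descent, randomization, forgetting factor, random matrices**

## I. Introduction

Coordinate descent (CD) is one of the oldest ways of solving LS problems. Each step is cheap and cannot increase the criterion, and random selection of the coordinates gives clean convergence rates [2], [3]. In adaptive filtering, a few CD steps per sample replace the exact recursive least-squares (RLS) update [1], [4], [5], [6]. The criterion then changes between steps, so descent alone no longer implies convergence.

Onose and Dumitrescu [1] introduced ARCD and proved that it converges in average for any coordinate probabilities that stay above a positive floor. Their Theorems 1 and 2, for LS and lasso, assume stationary data and $\lambda=1$. Tracking requires $\lambda<1$, and their experiments use $N(1-\lambda)=2$, $8$ and $16$. In this range the weighted covariance matrix neither converges nor stays near its mean.

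In this paper we extend those theorems to $\lambda<1$ and find where they stop being true. For large systems with independent white inputs and equal probabilities, we obtain the exact rate and the exact threshold. We then consider the whole class of probabilities allowed in [1]. For Gaussian inputs, we determine the exponential order of the number of steps that this class needs. It is the square of the number needed by equal probabilities.

Earlier work does not, to our knowledge, give such thresholds. The convergence theorem for cyclic online CD in [4] also uses an infinite window. General analyses of online random CD assume bounded gradients and suitable step sizes [7], or maps that are contractive or averaged in a fixed norm [8]. An exact CD step is nonexpansive in a norm that changes with every sample. Random matrix methods have given the spectrum of exponentially weighted covariances [9] and the performance of exact RLS [10], [11]. Closest in spirit is [12], which finds the critical step size of stochastic gradient descent on a large random LS problem whose matrix is fixed.

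We borrow several tools: determinant telescoping as in [13], free Appell polynomials [14], the maximum principle approach to principal eigenvalues [15], and the spreading of vectors in random subspaces [16].

Section II recalls the algorithm. Section III states the results, for arbitrary data in III-A, equal probabilities in III-C and adapted probabilities in III-D. The proofs are in the Appendix.

## II. Problem formulation

The data obey $\beta_t=\alpha_t^Tx^*+v_t$, with $x^*\in\mathbb R^N$. Starting from zero, ARCD builds

$$\Phi_t=\lambda\Phi_{t-1}+\alpha_t\alpha_t^T,\qquad \psi_t=\lambda\psi_{t-1}+\beta_t\alpha_t. \tag{1}$$

At time $t$ it draws $R$ coordinates independently, with probabilities $\pi_i^{(t-1)}$. Along each of them in turn, it minimizes

$$\tfrac12x^T\Phi_tx-\psi_t^Tx+\sum_i\gamma_i^{(t)}|x_i|,\qquad \gamma_i^{(t)}\ge0. \tag{2}$$

The LS criterion has zero penalties. The initial estimate is zero, and a step with $(\Phi_t)_{ii}=0$ is skipped.

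The probabilities and penalties may be any functions of the data and draws available when they are computed. A rule has *floor* $\check\pi$ if all its probabilities are at least $\check\pi$.

Let $e_t$ be the estimate at the end of time $t$ minus $x^*$, and let $\xi_t=\psi_t-\Phi_tx^*$. Soft thresholding moves its argument by at most the penalty. So, with $u_i$ the $i$-th unit vector, a step changes the error $e$ into

$$e^+=e-\frac{(\Phi_te)_i-r_i}{(\Phi_t)_{ii}}\,u_i,\qquad |r_i|\le|\xi_{t,i}|+\gamma_i^{(t)}. \tag{3}$$

As in [1], $E$ averages over the draws with the data fixed, and convergence in average means $E\|e_t\|^2\to0$. The symbols $\mathbb E$, $\mathbb P$ and "almost surely" refer to the data.

## III. Convergence

### A. Arbitrary data

Put $n_t=\sum_{k=0}^{t-1}\lambda^k$ and $d_t^2=E\max_i(|\xi_{t,i}|+\gamma_i^{(t)})^2$.

*Theorem 1:* Let $0<\lambda\le1$ and let the rule have floor $\check\pi$. Assume that, for $t\ge t_0$, the eigenvalues of $\Phi_t/n_t$ lie in a compact subset of $(0,\infty)$ and $\Phi_t\succeq\mu\operatorname{diag}(\Phi_t)$. If

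$$q_0:=\lambda^{1-N}(1-\check\pi\mu)^R<q<1, \tag{4}$$

then there is a constant $C$ such that, for all $t\ge t_0$,

$$E\|e_t\|^2\le Cq^{t-t_0}E\|e_{t_0}\|^2+C\sum_{s=t_0+1}^tq^{t-s}\frac{d_s^2}{n_s^2}. \tag{5}$$
■

For $\lambda=1$ we have $q_0<1$ whenever $\check\pi,\mu>0$. The assumptions of [1] give $\xi_t/t\to0$, so (5) contains both theorems of [1] and adds a rate. If the penalties depend on the draws, their condition $\gamma_i^{(t)}/t\to0$ is understood in mean square.

For $\lambda=1-c/N$, however, (4) asks for $R$ of order at least $N$. The next results remove this dependence.

### B. Large systems

From now on $\lambda=1-c/N$, where $c>0$ and $R\ge1$ are fixed and $N$ is large. We make three assumptions.

- The input is $\alpha_t=\Sigma^{1/2}\alpha_t^\circ$, with $I\preceq\Sigma\preceq\kappa I$ and $\kappa$ fixed. All entries of all $\alpha_t^\circ$ are independent and have a fixed sub-Gaussian law with zero mean and unit variance.
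- The values $\mathbb E\log^2|\alpha_{t,i}|$ are bounded uniformly in $i$ and $N$. This holds for Gaussian inputs, and for white binary or uniform inputs.
- The noise is i.i.d. and independent of the input, with zero mean and variance $\sigma^2$. The penalties do not exceed a constant $\gamma$.

The *exact case* is $\sigma=\gamma=0$. We denote by $\rho^+$ and $\rho^-$ the upper and lower limits of $(N/t)\log E\|e_t\|^2$ as $t\to\infty$. If $\rho^+<0$, then $\sum_tE\|e_t\|^2$ is finite, so $e_t\to0$ also for almost all draws.

With noise and a finite window, the error cannot be expected to vanish. We call ARCD *stable at level* $\Delta>0$ if, for all $B\ge1$,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{E\|e_t\|^2>B\Delta\}\le\frac CB+Ce^{-N/C}, \tag{6}$$

where $C$ does not depend on $B,N,x^*,\sigma,\gamma$.

### C. Equal probabilities

Let $b=2R/c$ and define the coefficients $a_n$ by

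$$\sum_{n\ge0}a_ny^n=\exp\Big(b\sum_{j\ge1}\frac{(-y)^j}{j(j+1)}\Big).$$

Since $\sum|a_n|\le e^b$, the following functions are entire:

$$H(s)=\sum_{n\ge0}a_n\frac{(2R)^{b+s+n-1}}{\Gamma(b+s+n)},$$

$$D(s)=2R(b+1+s)H(s)-(b+s+s^2)H(s+1). \tag{7}$$

*Theorem 2:* Under the assumptions of III-B, let $\Sigma=I$ and $\pi_i^{(t)}=1/N$.

(a) The function $D$ has a largest real zero $s_*$. For every $\epsilon>0$, all large $N$ and every $x^*\ne0$, in the exact case

$$cs_*-\epsilon\le\rho^-\le\rho^+\le cs_*+\epsilon\quad\text{almost surely}. \tag{8}$$

(b) For each $R$, the equation $D(0)=0$ has exactly one solution $c=c_*(R)$ in $(0,\infty)$, and $s_*$ has the sign of $c-c_*(R)$. As $R\to\infty$,

$$c_*(R)=\log R+(1+o(1))\sqrt{\log R}. \tag{9}$$

(c) If $c<c_*(R)$ and $N$ is large, then outside the exact case ARCD is stable at level $\sigma^2+\gamma^2/N$. ■

Above the threshold, ARCD diverges exponentially in average even on noiseless data. Exact RLS recovers $x^*$ from $N$ such samples if they are Gaussian, so the failure is due to the CD steps.

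### D. Adapted probabilities

*Theorem 3:* Under the assumptions of III-B, fix $0<p<1$.

(a) There is a constant $C_0$, depending only on the law of the entries of $\alpha_t^\circ$, with the following property. If

$$pR\ge C_0\kappa^2c(1+c)^2e^{2c} \tag{10}$$

and $N$ is large, then every rule with floor $p/N$ gives $\rho^+<0$ almost surely in the exact case. Otherwise it gives stability at level $\sigma^2\log N+\gamma^2/N$.

(b) Let the input be white Gaussian and let $\epsilon>0$. If $c\ge c_0(p,\epsilon)$,

$$R\le e^{(2-\epsilon)c} \tag{11}$$

and $N$ is large, then some rule with floor $p/N$ gives $\rho^->0$ almost surely in the exact case, for every $x^*\neq0$. ■

Thus the exponent $2c$ in (10) is optimal. Without forgetting, the choice of probabilities above the floor affects only the speed [1]. With forgetting, it can decide whether the algorithm converges.

### E. Choice of parameters

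- If the window length $1/(1-\lambda)$ is a large enough multiple of $\kappa^2N/p$, then (10) holds for every $R\ge1$.
- For equal probabilities, a numerical evaluation of (7), not used in the proofs, gives $c_*(1)\approx2.8$. By (9), extra steps shorten the admissible window only to about $N/\log R$.
- A guarantee that uses only the floor needs a window about twice as long, for large $R$.

The divergence statements concern the LS criterion with independent inputs. The rule in Theorem 3(b) is built to be harmful and is not the matching pursuit rule of [1]. These results therefore do not contradict the experiments there, which also exploit sparsity.

## IV. Conclusions

We have extended the convergence theorems for ARCD to exponential forgetting. For large systems with independent white inputs, equal probabilities have an explicit rate and threshold. For Gaussian inputs, allowing every rule with floor $p/N$ raises the required number of steps from $e^{(1+o(1))c}$ to $e^{(2+o(1))c}$. Shift-structured inputs are covered only by Theorem 1, and the greedy algorithm of [1] is not treated.

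## Appendix A: Proofs of convergence

*Proof of Theorem 1.* Expanding (3) gives

$$e^{+T}\Phi_te^+=e^T\Phi_te-\frac{(\Phi_te)_i^2}{(\Phi_t)_{ii}}+\frac{r_i^2}{(\Phi_t)_{ii}}. \tag{12}$$

The subtracted term has average at least $\check\pi\mu\,e^T\Phi_te$ over $i$. Also, $\Phi_t\preceq(\lambda+\alpha_t^T\Phi_{t-1}^{-1}\alpha_t)\Phi_{t-1}$, and this scalar factor equals $\lambda^{1-N}\det\Phi_t/\det\Phi_{t-1}$. Hence $V_t=E\,e_t^T\Phi_te_t$ obeys

$$V_t\le q_0\frac{\det\Phi_t}{\det\Phi_{t-1}}V_{t-1}+C\frac{d_t^2}{n_t}.$$

On iterating, the determinants telescope. We have $\det\Phi_t/\det\Phi_s\le C(1+t-s)^N$, and this factor is absorbed by replacing $q_0$ with $q$. Since $E\|e_t\|^2\le CV_t/n_t$ and $n_t\ge n_s$, we obtain (5). ■

### 1) From one time instant to the long run

Put $h=1-\lambda=c/N$ and $M_t=h\Phi_t$. Let $\mathcal F_t$ be generated by the data up to time $t$. Constants $C$ do not depend on $N,t,x^*,\sigma,\gamma$, and constants $C_0$ depend only on the law of the entries. *Overwhelming* probability means at least $1-Ce^{-N/C}$.

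Extend the input to all integer times and set $\tilde M_t=h\sum_{k\ge0}\lambda^k\alpha_{t-k}\alpha_{t-k}^T$. This sequence is stationary and ergodic, and $\tilde M_t-M_t=\lambda^t\tilde M_0\to0$.

Events $G_t$ are *typical* if, after an almost surely finite time, they are implied by the time shifts of one input event of overwhelming probability. Continuous inequalities that hold with a margin for the bounded matrices $\tilde M_t$, with overwhelming probability, are thus typical for $M_t$.

*Lemma 1:* Let $W_t$, $Y_t$, $\delta_t$ be $\mathcal F_t$-measurable, with

$$C^{-1}E\|e_t\|^2\le W_t\le CE\|e_t\|^2,\quad \mathbb E[Y_t^4|\mathcal F_{t-1}]\le C,\quad \delta_t\ge h\max_i(|\xi_{t,i}|+\gamma).$$

(i) Suppose that $\mathbb E[Y_t|\mathcal F_{t-1}]\le\rho$ and that, on typical events,

$$W_t\le(1+Y_t/N)W_{t-1}+C\delta_t^2/N.$$

If $\delta_t\equiv0$, then $\rho^+\le\rho+o(1)$ almost surely, where $o(1)$ is deterministic and refers to $N\to\infty$. If $\rho<0$ and $\mathbb E\delta_t^2\le C\Delta$, then (6) holds.

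(ii) In the exact case, let $x^*\ne0$ and let all probabilities be at most $2/N$. Suppose that $\mathbb E[Y_t|\mathcal F_{t-1}]\ge\rho$ and that $W_t\ge(1+Y_t/N)W_{t-1}$ on typical events. Then $\rho^-\ge\rho-o(1)$ almost surely.

*Proof.* Let $I_t$ indicate the failure of the typical event. Since $(M_t)_{ii}\ge h\alpha_{t,i}^2$, relation (3) always gives $W_t\le e^{Z_t}(W_{t-1}+\delta_t^2)$, where

$$Z_t=C\Big(\log N+\log(1+\operatorname{tr}\tilde M_t)+\sum_i\big|\log|\alpha_{t,i}|\big|\Big),\qquad \mathbb EZ_t^2\le CN^2.$$

By the strong law for martingale differences, the time averages of $Y_t$ and $Y_t^2$ are asymptotically those of their conditional means. By the ergodic theorem and Cauchy–Schwarz, the time averages of $I_t$, $Z_tI_t$ and $|Y_t|I_t$ have upper limits at most $Ce^{-N/C}$.

(i) If $\delta_t\equiv0$, iterate

$$W_t\le W_{t-1}\exp\{Y_t/N+(Z_t+|Y_t|)I_t\}.$$

For stability, put $X_t=\log(1+W_t/(B\Delta))$ and $\theta_t=W_t/(B\Delta+W_t)$. Concavity of the logarithm and $\log(1+y^2)\le|y|$ give

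$$X_t-X_{t-1}\le\frac{Y_t\theta_{t-1}}N+\frac{C\delta_t^2}{NB\Delta}+\Big(Z_t+|Y_t|+\frac{\delta_t}{\sqrt\Delta}\Big)I_t.$$

Take expectations, sum over $t$ and use $X_t\ge0$. The time average of $\mathbb E\theta_t$ has upper limit at most $C/B+Ce^{-N/C}$. Since $\theta_t\ge1/(1+C)$ when $E\|e_t\|^2>B\Delta$, we get (6).

(ii) A step changes one coordinate, so $E\|e^+\|^2\ge(1-2/N)E\|e\|^2$. Hence $W_t/W_{t-1}\ge1/C$ always, with $C\ge2$. There is $C'\ge1$ such that $\log\max(1/C,1+y)\ge y-C'y^2$ for all real $y$, and the right side is at most $1$. Therefore

$$\log(W_t/W_{t-1})\ge Y_t/N-C'Y_t^2/N^2-(1+\log C)I_t.$$

Summing over $t$ ends the proof. ■

### 2) The weighted covariance matrix

*Lemma 2:* Let $\Sigma=I$. For $z>0$, let $w=w(z)>0$ solve $zw+\log(1+w)=c$. There are $K_0\le C_0(1+c)$ and positive measures $\nu,\omega$ on $[0,K_0]$, of masses $1$ and $c$, such that

$$\int\frac{\nu(dy)}{y+z}=\frac wc,\qquad\int\frac{\omega(dy)}{y+z}=\frac w{1+w}. \tag{13}$$

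Fix an integer $k\ge0$, a number $\eta>0$ and a bounded continuous monotone function $f$. With overwhelming probability, $\|\tilde M_t\|\le K_0$, $|N^{-1}\operatorname{tr}f(\tilde M_t)-\nu(f)|\le\eta$, and

$$\max_i|(\tilde M_t^k)_{ii}-\nu(y^k)|\le\eta,\qquad|h\alpha_t^T\tilde M_t^k\alpha_t-\omega(y^k)|\le\eta. \tag{14}$$

The law $\nu$ is the one computed in [9].

*Proof.* For a unit vector $v$ and $y\ge1$, Bernstein's inequality gives $\mathbb P\{v^T\tilde M_tv>1+y\}\le e^{-yN/(C_0c)}$. A $1/4$-net with $9^N$ points yields the norm bound.

We use the Marchenko–Pastur theorem in the following form [17]. Suppose that $n/N\to T$ and that bounded weights $\tau_k\ge0$ have limiting distribution $\mathcal H$. Then the spectral law of $N^{-1}\sum_{k<n}\tau_k\alpha_k\alpha_k^T$ converges, and the integral $m$ of $1/(y+z)$ under its limit solves

$$1=zm+T\int\frac{\tau m}{1+\tau m}\,\mathcal H(d\tau).$$

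For $\tau_k=c\lambda^k$, the last term is $c^{-1}\log[(1+cm)/(1+ce^{-cT}m)]$. The omitted part of $\tilde M_t$ has mean normalized trace tending to $e^{-cT}$. Letting $T\to\infty$ gives the first formula in (13).

Write $\tilde M_t=XX^T$, where $X$ has $N$ independent rows. Replacing one row is a change of rank at most two, so it changes $\operatorname{tr}f(\tilde M_t)$ by at most $4\|f\|_\infty$. The bounded differences inequality gives the stated concentration, as in [18]. It applies in particular to $f(y)=\min(y,K_0)^k$.

Next we use the Hanson–Wright inequality [19]. For a vector $v$ with independent standardized sub-Gaussian entries,

$$\mathbb P\{|v^TAv-\operatorname{tr}A|>\eta\}\le2\exp\{-C_0^{-1}\min(\eta^2/\|A\|_F^2,\ \eta/\|A\|)\}.$$

Let $r^T$ be row $i$ of $X$, with covariance $S=\operatorname{diag}(h\lambda^j)$. Note that $\|S\|\le h$ and $\operatorname{tr}S^2\le h$. Write $X^TX=A+rr^T$, where $A$ is independent of $r$.

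For $k\ge1$, the entry $(\tilde M_t^k)_{ii}=r^T(A+rr^T)^{k-1}r$ is a fixed polynomial in the numbers $r^TA^jr$. When $\|A\|\le K_0$, these concentrate around $\operatorname{tr}SA^j$ with overwhelming probability. When $\|\tilde M_t\|\le K_0$, we have $\operatorname{tr}SA^j=\operatorname{tr}S(X^TX)^j+O(h)$, and the last trace does not depend on $i$. So all diagonal entries are close to each other, and hence to their mean. This is the first bound in (14).

Finally, put $\hat\alpha=\sqrt h\,\alpha_t$. The number $\hat\alpha^T\tilde M_t^k\hat\alpha$ is a fixed polynomial in the numbers $\hat\alpha^T(\lambda\tilde M_{t-1})^j\hat\alpha$, which concentrate around $c\nu(y^j)$. It therefore concentrates around a constant. These constants are limits of moments of positive measures on $[0,K_0]$, so they are the moments of such a measure $\omega$. Polynomial approximation of $1/(y+z)$ and the Sherman–Morrison formula give the second formula in (13). ■

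Fix $K=K_0+c+2$. For $\varphi\in C^2[0,K]$ define

$$L\varphi(x)=(1-x)\varphi'(x)+\int\frac{\varphi(y)-\varphi(x)-(y-x)\varphi'(x)}{(y-x)^2}\,\omega(dy), \tag{15}$$

where the integrand is $\varphi''(x)/2$ at $y=x$. This operator is continuous from $C^2[0,K]$ to $C[0,K]$. It describes the effect of a new sample, as we show next.

Fix $d\ge2$ and $0<\eta<1/2$. Let $G_t$ be the typical event on which $\|M_{t-1}\|,\|M_t\|\le K$ and (14) holds for $M_t$ and all $k\le d$. Put

$$\chi(e)=\|e\|^2+\sum_{j=0}^d(\alpha_t^TM_{t-1}^je)^2.$$

*Lemma 3:* For a polynomial $\varphi$ of degree at most $d$, on $G_t$,

$$Ne^T[\varphi(M_t)-\varphi(M_{t-1})]e=c\,e^T(L\varphi)(M_{t-1})e+\zeta_\varphi(e)+O(\eta+1/N)\chi(e). \tag{16}$$

Whenever $\|M_{t-1}\|\le K$, the term $\zeta_\varphi(e)$ has zero mean over $\alpha_t$ and $|\zeta_\varphi(e)|\le C\chi(e)$. Moreover, on $G_t$,

$$\|(M_t^j-M_{t-1}^j)e\|^2\le C\chi(e)/N,\qquad j\le d+1. \tag{17}$$

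The constants do not depend on $\eta$.

*Proof.* With $A=\lambda M_{t-1}$, telescoping gives $M_t^k-A^k=\sum_{i+j=k-1}M_t^i\hat\alpha\hat\alpha^TA^j$, which implies (17). Telescoping once more,

$$M_t^k-A^k=\sum_{i+j=k-1}A^i\hat\alpha\hat\alpha^TA^j+\sum_{i+j+l=k-2}(\hat\alpha^TM_t^l\hat\alpha)\,A^i\hat\alpha\hat\alpha^TA^j.$$

Replacing $\hat\alpha^TM_t^l\hat\alpha$ by $\omega(y^l)$ changes the quadratic form at $e$ by $O(\eta h)\chi(e)$. After this replacement, the mean over $\alpha_t$ is

$$h\Big[kA^{k-1}+\sum_{i+j+l=k-2}\omega(y^l)A^{i+j}\Big].$$

The sum is the integral in (15) for $\varphi=x^k$, evaluated at $A$. The centered part, multiplied by $N$, defines $\zeta_\varphi$. Finally, $A^k=(1-kh)M_{t-1}^k+O(h^2)$ supplies the term $-x\varphi'(x)$. Linearity gives (16). ■

When $\|M_{t-1}\|\le K$, all moments of $\chi(e)/\|e\|^2$ over $\alpha_t$ are bounded. The error $e=e_{t-1}$ does not depend on $\alpha_t$. By Minkowski's inequality, $E\chi(e)/E\|e\|^2$ and $E[\chi(e)^2/\|e\|^2]/E\|e\|^2$ then have bounded conditional moments. This will give the moment condition of Lemma 1.

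### 3) An eigenfunction

*Lemma 4:* (a) If $\varphi$ attains its minimum over $[0,K]$ at $x$, then $L\varphi(x)\ge0$. The inequality is strict if $x=0$ is the only minimizer.

(b) Define polynomials $P_n$ by $\sum_nP_n(x)w^n=c/[c+xw-\log(1+w)]$, and put $\ell_j=(-1)^{j-1}/j$. Then $P_0=1$, $\nu(P_n)=0$ for $n\ge1$, and

$$LP_n=-nP_n,\qquad xP_n=-cP_{n+1}+\sum_{j=1}^{n+1}\ell_jP_{n+1-j}. \tag{18}$$

In particular, $P_1=(1-x)/c$ gives $\nu(x)=1$.

*Proof.* (a) At an interior minimum, $\varphi'=0$ and the integrand in (15) is nonnegative. By (13), $\int y^{-1}\omega(dy)\le1$. So at $x=0$ and $x=K$ we can write

$$L\varphi(x)=\varphi'(x)\Big[1-x-\int\frac{\omega(dy)}{y-x}\Big]+\int\frac{\varphi(y)-\varphi(x)}{(y-x)^2}\,\omega(dy).$$

The bracket is nonnegative at $0$ and, by the choice of $K$, negative at $K$. Both terms are thus nonnegative at a boundary minimum. The second is positive if $0$ is the only minimizer.

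(b) From (13) and (15),

$$L\frac1{x+z}=\frac{x-1/(1+w(z))}{(x+z)^2}. \tag{19}$$

For small $w=w(z)>0$, the generating function is $G=c/[w(x+z)]$. Thus $\nu(G)=1$, and (19) reads $LG=-w\,\partial_wG$. Comparing coefficients here and in $[c+xw-\log(1+w)]G=c$ proves the claims. ■

*Lemma 5:* For every $s$,

$$2RH(s)=sH(s+1)+b\sum_{j\ge1}\ell_jH(s+j). \tag{20}$$

Moreover, $H(s)>0$ for $s\ge0$, $H(0)=e^bf_b(2R)$ and $H(1)=e^bF_b(2R)$. Here $f_b$ and $F_b$ are the density and distribution function of the probability law with Laplace transform

$$\hat f_b(w)=\exp\{b[w\log w-(1+w)\log(1+w)]\}. \tag{21}$$

*Proof.* Differentiating the series that defines $a_n$ gives $na_n=b\sum_{j=1}^n\ell_{j+1}a_{n-j}$. Together with $1/\Gamma(y)=y/\Gamma(y+1)$, this gives (20).

Put $k(y)=(1-e^{-y})/y$, whose Laplace transform is $\log(1+1/w)$. Then (21) is the transform of the infinitely divisible law with Lévy density $bk(y)/y$. For $w>1$ it equals $e^{-b}\sum_na_nw^{-b-n}$, so

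$$f_b(y)=e^{-b}\sum_na_n\frac{y^{b+n-1}}{\Gamma(b+n)}.$$

Differentiating (21) gives

$$yf_b(y)=b\int_0^yk(u)f_b(y-u)\,du. \tag{22}$$

The density is nonnegative and is positive near zero, so (22) makes it positive everywhere. Finally, termwise integration shows that for $s>0$

$$H(s)=\frac{e^b}{\Gamma(s)}\int_0^{2R}(2R-y)^{s-1}f_b(y)\,dy.$$
■

*Proposition 1:* The function $D$ has a largest real zero $s_*$, whose sign is opposite to that of $D(0)$. There is an entire function $\varphi_*$, positive on $[0,K]$, such that

$$\mathcal A\varphi_*=s_*\varphi_*,\qquad\mathcal A\varphi:=L\varphi-bx\varphi+\tfrac b2x^2\nu(\varphi). \tag{23}$$

*Proof.* Let $L_s=L-bx-s$. When $H(s)\ne0$, put

$$U_s=\frac1{2RH(s)}\sum_{n\ge0}H(s+n+1)P_n,\qquad\varphi_s=x-\frac{1+s}b+\frac{b+s+s^2}b\,U_s.$$

By Cauchy's estimate, $P_n$ grows at most geometrically in $n$ on any disc. The values $H(s+n+1)$ decay faster than any geometric sequence, locally uniformly in $s$. So we may operate termwise.

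By (18), the coefficient of $P_m$ in $2RH(s)L_sU_s$ is

$$2RH(s+m)\mathbf 1_{m\ge1}-(s+m)H(s+m+1)-b\sum_{j\ge1}\ell_jH(s+m+j).$$

By (20), this is zero for $m\ge1$ and $-2RH(s)$ for $m=0$. Using also $Lx=1-x$, we get

$$L_sU_s=-1,\quad L_s\varphi_s=-bx^2,\quad\nu(U_s)=\frac{H(s+1)}{2RH(s)},\quad2-\nu(\varphi_s)=\frac{D(s)}{2RbH(s)}. \tag{24}$$

*Positivity.* Let $\Omega$ be the open set of real $s$ for which $H(s)>0$ and both $U_s$ and $\varphi_s$ are positive on $[0,K]$. We claim that $[0,\infty)\subset\Omega$. For $s\ge0$, a nonpositive minimum of $U_s$ would give $L_sU_s\ge0$ there, by Lemma 4(a). A nonpositive minimum of $\varphi_s$ could likewise occur only at $x=0$, where the strict inequality excludes it. For any real $s$ with $H(s)\neq0$, the same argument shows that the minimum of $U_s$ or $\varphi_s$ cannot equal zero.

*Comparison.* If $s\in\Omega$ and $L_sf\le0$, then $f\ge0$. Otherwise $f+aU_s$ has minimum zero for some $a>0$, and $L(f+aU_s)<0$ at the minimizer, against Lemma 4(a). If $L_sf<0$ everywhere, the same lemma gives $f>0$.

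We apply this twice. For $s<s'$ in $\Omega$, we have $L_s(\varphi_s-\varphi_{s'})=(s-s')\varphi_{s'}<0$. So $\nu(\varphi_s)$ is strictly decreasing on $\Omega$. Also, $L_sx\ge\frac12-[b+\frac12(1+s)^2]x^2$, whence

$$\tfrac12U_s\le\Big[1+\frac{(1+s)^2}{2b}\Big]\varphi_s-x. \tag{25}$$

*Continuation.* At a maximum of $\varphi_s$ we have $L\varphi_s\le0$, so $\varphi_s\le bK^2/s$ for $s>0$. Let $s_*$ be the infimum of those $s$ for which $[s,\infty)\subset\Omega$ and $\nu(\varphi_s)<2$. Since $\nu(L\varphi_s)=0$, such $s$ satisfy $\nu((bx+s)\varphi_s)=b\nu(x^2)>0$. Hence $s_*\ge-bK$.

By (25), $H(s+1)/H(s)$ stays bounded as $s\downarrow s_*$. Since $H(s_*+1)>0$, this forces $H(s_*)>0$. The functions $U_{s_*}$ and $\varphi_{s_*}$ are then nonnegative by continuity, and hence positive. Thus $s_*\in\Omega$, and minimality gives $\nu(\varphi_{s_*})=2$.

Now (24) gives (23) with $\varphi_*=\varphi_{s_*}$. It also gives $D(s_*)=0$ and $D(s)>0$ for $s>s_*$. The sign statement follows by comparing $\nu(\varphi_0)$ with $\nu(\varphi_{s_*})$. ■

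### 4) Equal probabilities

*Proof of Theorem 2(a) and (c).* Given $\epsilon>0$, approximate $\varphi_*$ in $C^2[0,K]$ by a polynomial $\varphi>0$ such that

$$c\,|\mathcal A\varphi-s_*\varphi|\le\epsilon\varphi/4\quad\text{on }[0,K].$$

Take $d\ge\max(2,\deg\varphi)$. Put $W_t=E\,e_t^T\varphi(M_t)e_t$ if $\|M_t\|\le K$, and $W_t=E\|e_t\|^2$ otherwise. Let $\delta_t^2=h^2\sum_i(|\xi_{t,i}|+\gamma)^2$. Since $\mathbb E\xi_{t,i}^2\le\sigma^2/h$, we have $\mathbb E\delta_t^2\le C(\sigma^2+\gamma^2/N)$.

Consider one step on $G_t$, and write $M=M_t$, $g=Me$ and $y=\varphi(M)e$. By (3), the form $e^T\varphi(M)e$ changes by

$$-2y_i\frac{g_i-hr_i}{M_{ii}}+\varphi(M)_{ii}\frac{(g_i-hr_i)^2}{M_{ii}^2}.$$

By (14), $M_{ii}=1+O(\eta)$ and $\varphi(M)_{ii}=\nu(\varphi)+O(\eta)$. So $N$ times the mean change is

$$e^T[-2M\varphi(M)+\nu(\varphi)M^2]e+O(\eta\|e\|^2+\delta_t^2/\eta). \tag{26}$$

During the $R$ steps, (3) also gives

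$$E\|e-e_{t-1}\|^2\le C(E\|e_{t-1}\|^2+\delta_t^2)/N. \tag{27}$$

By (17) and (27), we may replace $(e,M)$ with $(e_{t-1},M_{t-1})$ in the average of (26). The error is $O(N^{-1/2})(E\chi+\delta_t^2)$, where $\chi=\chi(e_{t-1})$. Adding (16) to the $R$ steps and using $bc=2R$, we find on $G_t$

$$N(W_t-W_{t-1})=cE\,e_{t-1}^T(\mathcal A\varphi)(M_{t-1})e_{t-1}+E\zeta_\varphi+O(\eta+N^{-1/2})E\chi+O(\delta_t^2/\eta).$$

Thus the two parts of Lemma 1 apply, respectively, with

$$Y_t^\pm=cs_*\pm\frac\epsilon4+\frac{E\zeta_\varphi\pm C(\eta+N^{-1/2})E\chi}{W_{t-1}}.$$

The fraction is omitted if $\|M_{t-1}\|>K$ or $W_{t-1}=0$. For small $\eta$ and then large $N$, the conditional means lie within $\epsilon/2$ of $cs_*$. This proves (8). If $s_*<0$, taking $\epsilon<c|s_*|$ proves (6), so (c) follows from (b). ■

*Proof of Theorem 2(b).* Let $r_b=f_b/F_b$ and $J_b(y)=yr_b(y)/b$. The function $k$ decreases from $k(0)=1$. Integrating (22) by parts gives

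$$J_b(y)=1-\int_0^y|k'(u)|\exp\Big(-\int_{y-u}^yr_b\Big)du,\qquad k(y)\le J_b(y)\le1. \tag{28}$$

Let $b'>b$. Then $r_{b'}>r_b$ near zero. At a first point of equality, (28) would give $J_{b'}\ge J_b$, and hence $r_{b'}>r_b$, a contradiction. So $r_{b'}>r_b$ and $J_{b'}\ge J_b$ everywhere.

By Lemma 5, $D(0)$ has the sign of $\Theta-1$, where $\Theta=(1+b)J_b(2R)$. For fixed $R$, this quantity is continuous and strictly increasing in $b$, and it tends to infinity with $b$. As $b\to0$, the bound $r_b(y)\le b/y$ and (28) give $\Theta\to k(2R)<1$. Since $c=2R/b$, Proposition 1 gives the unique threshold and the sign of $s_*$.

For (9), note that (21) is analytic off the negative axis, is continuous up to both sides of it, and is $O(|w|^{-b})$ at infinity. Moving the inversion contour onto this axis gives

$$\pi f_b(x)=\int_0^1\frac{e^{-xr}\sin(\pi br)}{[r^r(1-r)^{1-r}]^b}\,dr+\sin(\pi b)\int_1^\infty e^{-xr}\Big[\frac{(r-1)^{r-1}}{r^r}\Big]^bdr.$$

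For $b\ge1$ and $x=b(y+\log b)$ with $y\ge1$, this becomes

$$bf_b(x)=\frac1\pi\int_0^be^{-yu}\,u^{-u}(1-u/b)^{u-b}\sin(\pi u)\,du+O(e^{-y}).$$

The factor $u^{-u}(1-u/b)^{u-b}$ lies between $u^{-u}$ and $(e/u)^u$. It is therefore bounded and tends to $1$ as $u\to0$, uniformly in $b$. So $bf_b(x)=(1+o(1))/y^2$ as $y\to\infty$, uniformly in $b\ge1$. Integrating the tail gives $F_b(x)\to1$.

Now take $x=2R$ and $c=\log R+a\sqrt{\log R}$, with $a>0$ fixed. Then $y=c-\log b\sim a\sqrt{\log R}$, and

$$\Theta=c(1+1/b)\frac{bf_b(2R)}{F_b(2R)}\to\frac1{a^2}.$$

Taking $a$ on either side of $1$ proves (9). ■

### 5) Adapted probabilities

*Proof of Theorem 3(a).* We use the following bound [20]. For $n\ge N$, an $n\times N$ matrix with i.i.d. standardized sub-Gaussian entries has smallest singular value above $y(\sqrt n-\sqrt{N-1})$, except with probability $(C_0y)^{n-N+1}+e^{-n/C_0}$.

Apply it to the last $n=\lceil(1+1/c)N\rceil$ vectors $\alpha^\circ$, with $y=1/(2C_0)$. Their weights are at least $h\lambda^n\sim he^{-c-1}$, and $(\sqrt n-\sqrt N)^2\ge N/[4c(1+c)]$. Together with Lemma 2 and Bernstein's inequality, this shows that the bounds

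$$aI\preceq M_t\preceq\kappa KI,\qquad(M_t)_{ii}\le2\kappa,\qquad a=\frac{e^{-c}}{C_0(1+c)},$$

are typical, after enlarging $C_0$. Put $W_t=E\,e_t^TM_te_t$ when they hold, and $W_t=E\|e_t\|^2$ otherwise.

Let $\delta_t^2=Nh^2\max_i(|\xi_{t,i}|+\gamma)^2$. Given the noise, each $\xi_{t,i}$ is sub-Gaussian with variance proxy $C\sum_k\lambda^{2k}v_{t-k}^2$. Hence $\mathbb E\delta_t^2\le C(\sigma^2\log N+\gamma^2/N)$.

If the bounds hold at times $t-1$ and $t$, then (12) with $\mu=a/(2\kappa)$ gives

$$W_t\le\Big(1-\frac{pa}{2\kappa N}\Big)^RW_{t-1}+hE(\alpha_t^Te_{t-1})^2+\frac{R\delta_t^2}{aN}.$$

When they hold at time $t-1$, the middle term has conditional mean at most $h\kappa W_{t-1}/a$, and conditional $L^4$ norm at most $ChW_{t-1}$. Lemma 1(i) therefore applies with

$$\rho=\frac{c\kappa}a-\frac{pRa}{2\kappa}+o(1).$$

This is negative under (10), for a suitable $C_0$. ■

The harmful rule will favor the steps that increase the error along the weakest eigenvectors. The next lemma ensures that many coordinates can be used for this. Put $z_0=1/(e^{c-1}-1)$, so that $w(z_0)=1/z_0$.

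*Lemma 6:* Let the input be white Gaussian and let $0<\epsilon<1/4$. There is $\varrho\in(0,1)$, depending only on $\epsilon$, such that for large $c$ the following holds with overwhelming probability. Let $y$ be any vector in the span of the eigenvectors of $\tilde M_t$ with eigenvalues at most $3z_0$. Let $e$ be any vector for which $g=\tilde M_te$ satisfies $\|g\|\ge e^{-(1-3\epsilon/2)c}\|e\|$. Then

$$\sum_i|y_ig_i|\ge\varrho\|y\|\|g\|.$$

*Proof.* Let $n=\lfloor\epsilon N/16\rfloor$. We first count eigenvalues by applying Lemma 2 to $f(x)=z/(x+z)$.

For $z=z_0$ we have $\nu(f)=1/c$. So at most $5N/c\le n$ eigenvalues lie in $[0,3z_0]$.

For $z=z_1:=e^{-(1-\epsilon)c}$, the bound $w\le c/z_1$ gives $\nu(f)\ge\epsilon-\log(1+c)/c$. So at least $8n$ eigenvalues lie in $[0,4z_1/\epsilon]$. Let $\Pi$ project onto their eigenspace.

By rotational invariance, the eigenvector matrix $O$ can be taken Haar distributed. For a uniform unit vector, $k$ given coordinates have norm at most $r$ with probability at most $(er^2N/k)^{k/2}$ [21].

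Consider a submatrix of $O$ or $O^T$ with $k\ge2n$ rows and at most $k/2$ columns. A $\varrho_0$-net shows that its smallest singular value is below $\varrho_0$ with probability at most

$$(3/\varrho_0)^{k/2}(4e\varrho_0^2N/k)^{k/2}.$$

For small $\varrho_0=\varrho_0(\epsilon)$ this is at most $8^{-N}$. There are at most $2\cdot4^N$ submatrices. So, with overwhelming probability, all of them have smallest singular value at least $\varrho_0$.

It follows that the $2n$ smallest coordinates of $y$ have norm at least $\varrho_0\|y\|$. All its other coordinates thus have magnitude at least $\varrho_0\|y\|/\sqrt N$.

Split $g=g'+g''$, where $g'$ keeps the $4n$ largest coordinates. For large $c$, we have $\|\Pi g\|\le4z_1\|e\|/\epsilon\le\varrho_0\|g\|/2$. Hence

$$\varrho_0(\|g\|-\|g''\|)\le\|\Pi g'\|\le\varrho_0\|g\|/2+\|g''\|,$$

and $\|g''\|\ge\varrho_0\|g\|/4$. So $4n$ coordinates of $g$ have magnitude at least $\varrho_0\|g\|/(4\sqrt N)$. At least $2n$ coordinates are large in both vectors, and we can take $\varrho=\epsilon\varrho_0^2/40$. ■

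*Proof of Theorem 3(b).* If $R<e^{c/2}$ and $c$ is large, equal probabilities diverge by Theorem 2. Renaming $\epsilon$, we may assume that $e^{c/2}\le R\le e^{(2-4\epsilon)c}$, with $\epsilon<1/4$.

*i) A function supported on the small eigenvalues.* Let

$$f(x)=\frac{z_0}{x+z_0}-\frac14,\qquad\varphi_0=(f_+)^3.$$

Then $\varphi_0$ is $C^2$ and vanishes for $x\ge3z_0$. Convexity of $(\cdot)_+^3$ in (15) gives $L\varphi_0\ge3f_+^2Lf$.

By (19), $Lf=z_0(x-e^{1-c})/(x+z_0)^2$. This is nonnegative for $x\ge z_0$. For $x<z_0$ it is at least $-1$, while $f\ge1/4$. Thus $L\varphi_0\ge-12\varphi_0$.

Next we show that $\omega([0,3z_0))>0$. Put

$$\theta(z)=1-\int\frac{\omega(dy)}{y+z}=\frac1{1+w(z)}.$$

The identity $z(1-\theta)=\theta(c+\log\theta)$ gives $\theta(0)=e^{-c}$ and $\int y^{-2}\omega(dy)=\theta'(0)=1-e^{-c}$. If $\omega$ vanished on $[0,3z_0)$, we would have

$$(1-e^{-1})z_0\ge\theta(z_0)-\theta(0)=\int\frac{z_0\,\omega(dy)}{y(y+z_0)}\ge\tfrac34(1-e^{-c})z_0,$$

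which is false for $c\ge2$.

By (15), it follows that $L\varphi_0>0$ on $[3z_0,K]$. By continuity, there is $\epsilon_1>0$ such that

$$L\varphi_0\ge\epsilon_1-13\varphi_0\quad\text{on }[0,K]. \tag{29}$$

Choose a polynomial $\varphi$, positive on $[0,K]$, with $\|\varphi-\varphi_0\|_{C^2}\le\epsilon_0$. The value $\epsilon_0$ is fixed below. Take $d\ge\max(2,\deg\varphi)$.

*ii) The rule.* Use equal probabilities until $\Phi_t$ is invertible, which almost surely happens at $t=N$. From then on, the error is known from the data, since $x^*=\Phi_t^{-1}\psi_t$.

At the end of time $t$, put $g=M_te_t$, $y=\varphi(M_t)e_t$ and $s_i=\operatorname{sgn}(y_ig_i)$. With $\bar s$ the mean of the $s_i$ and $\varpi=(1-p)/2$, set

$$N\pi_i^{(t)}=1-\varpi(s_i-\bar s)\in[p,2]. \tag{30}$$

*iii) One CD step.* For $0<\tau\le1$ and $0<\vartheta\le\varpi/4$, define

$$V=e^T\varphi(M)e,\qquad q=\frac{\tau^2\|e\|^2}{\tau^2\|e\|^2+\|Me\|^2},\qquad\Lambda(e,M)=(1-\vartheta q)V,$$

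with $q=0$ at $e=0$. Put $W_t=E\Lambda(e_t,M_t)$ if $\|M_t\|\le K$, and $W_t=E\|e_t\|^2$ otherwise.

Work on $G_t$ with $M=M_t$, and let $q_i$ be the value of $q$ after a step on coordinate $i$. We claim that

$$\sum_i|q_i-q|\le C_1K^2, \tag{31}$$

with an absolute constant $C_1\ge1$.

To see this, put $S=(M^2+\tau^2I)^{1/2}$ and $v=Se$. Then $q$ is the Rayleigh quotient at $v$ of $\tau^2S^{-2}$, a matrix between $0$ and $I$. Its gradient has norm at most $2/\|v\|$. For any increment $v'$, its first order Taylor remainder is at most an absolute constant times $\|v'\|^2/\|v\|^2$. For $\|v'\|>\|v\|/2$, this follows from $0\le q\le1$.

The increment caused by coordinate $i$ is $-g_iSu_i/M_{ii}$. We have $M_{ii}\ge1/2$, $\|S\|\le2K$ and $\|g\|\le\|v\|$. So the magnitudes of the linear terms sum to at most $8K$, and the squared relative increments sum to at most $16K^2$. This proves (31).

After the step, the new value of $V$ is at least $V-2y_ig_i/M_{ii}$. For any probabilities with $N\pi_i\le2$, the mean change of $\Lambda$, multiplied by $N$, is therefore at least

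$$-2C_1\vartheta K^2V-2\sum_iN\pi_iy_ig_i-4\vartheta\sum_i|y_ig_i|-O(\eta)\|e\|^2. \tag{32}$$

Estimate (27) remains valid for these probabilities. By (17) and (27), we may evaluate (32) at $(e_{t-1},M_{t-1})$, with average error $O(N^{-1/2})E\chi$. At that point, (30) gives

$$\sum_iN\pi_iy_ig_i=(1+\varpi\bar s)\,y^Tg-\varpi\sum_i|y_ig_i|.$$

Since $y^Tg\ge0$, the first three terms of (32) sum to at least

$$\varpi\sum_i|y_ig_i|-4y^Tg-2C_1\vartheta K^2V. \tag{33}$$

*iv) The new sample.* From here on, $e=e_{t-1}$ and $M=M_{t-1}$. Apply (16) to $\varphi$ and to $x^2$, noting that $Lx^2=c+2x-2x^2$. Expand $\Lambda$ to first order in $V$ and $\|Me\|^2$. The change of $\Lambda$ due to the new sample, multiplied by $N$, is at least

$$(1-\vartheta q)\,c\,e^T(L\varphi)(M)e+\vartheta\Big(\frac{c^2q^2}{\tau^2}-2c\Big)V, \tag{34}$$

up to a centered term $\zeta=O(\chi)$ and an error $O(\eta+1/N)\chi^2/\|e\|^2$.

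*v) The total drift.* Let $\mathcal D$ be (34) plus $R$ times (33). Put $y^0=\varphi_0(M)e$ and $V_0=e^Ty^0$. Then $V_0\le\|e\|\|y^0\|$ and $g^Ty^0\le3z_0V_0$. Replacing $\varphi$ by $\varphi_0$ and using (29),

$$\mathcal D\ge\varpi R\sum_i|y_i^0g_i|+\Big[\frac{\vartheta c^2q^2}{\tau^2}-2C_1\vartheta K^2R-12z_0R-15c\Big]V_0+\Big(\frac{c\epsilon_1}2-C_2\epsilon_0\Big)\|e\|^2, \tag{35}$$

where $C_2$ does not depend on $\varphi$. Choose

$$\tau=\frac c{4K\sqrt{C_1R}},\qquad\vartheta=\frac{\varpi\varrho\tau}{4C_1K^2},\qquad\Xi=\varpi\varrho\tau R.$$

Then $\vartheta c^2/(4\tau^2)=\Xi$ and $2C_1\vartheta K^2R=\Xi/2$. Since $K\le C_0c$, we have $\tau\ge2e^{-(1-3\epsilon/2)c}$ for large $c$.

If $\|g\|<\tau\|e\|$, then $q\ge1/2$, and the first term in the bracket of (35) is at least $\Xi$.

If $\|g\|\ge\tau\|e\|$, we use Lemma 6. By continuity and $\tilde M_t-M_t\to0$, it is typical that all such $e$ satisfy

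$$\sum_i|y_i^0g_i|\ge\varrho\tau V_0-\eta\|e\|^2.$$

The first term of (35) is then at least $\Xi V_0-O(\eta)\|e\|^2$.

In both cases the total coefficient of $V_0$ is at least $\Xi/2-12z_0R-15c$. This exceeds $2$ for large $c$, because $z_0/\tau\to0$ and $c/(\tau R)\to0$ uniformly over our range of $R$.

Fix $\epsilon_0$ so that $(C_2+2)\epsilon_0\le c\epsilon_1/2$. Then $\mathcal D\ge2\Lambda-O(\eta)\|e\|^2$ on typical events. Lemma 1(ii) applies with

$$Y_t=2+\frac{E\zeta-C(\eta+N^{-1/2})E[\chi^2/\|e\|^2]}{W_{t-1}},$$

the fraction being omitted if $\|M_{t-1}\|>K$. For small $\eta$ and large $N$, its conditional mean is at least $1$. Hence $\rho^->0$ almost surely. ■

## References

[1] A. Onose and B. Dumitrescu, "Adaptive Randomized Coordinate Descent for Sparse Systems: Lasso and Greedy Algorithms," *IEEE Trans. Signal Proc.*, vol. 63, 2015.

[2] D. Leventhal and A.S. Lewis, "Randomized Methods for Linear Constraints: Convergence Rates and Conditioning," *Math. Oper. Res.*, vol. 35, pp. 641–654, 2010.

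[3] Yu. Nesterov, "Efficiency of Coordinate Descent Methods on Huge-Scale Optimization Problems," *SIAM J. Optim.*, vol. 22, pp. 341–362, 2012.

[4] D. Angelosante, J.A. Bazerque, and G.B. Giannakis, "Online Adaptive Estimation of Sparse Signals: Where RLS Meets the $\ell_1$-Norm," *IEEE Trans. Signal Proc.*, vol. 58, pp. 3436–3447, 2010.

[5] Y.V. Zakharov, G.P. White, and J. Liu, "Low-Complexity RLS Algorithms Using Dichotomous Coordinate Descent Iterations," *IEEE Trans. Signal Proc.*, vol. 56, pp. 3150–3161, 2008.

[6] K.E. Themelis, A.A. Rontogiannis, and K.D. Koutroumbas, "A Variational Bayes Framework for Sparse Adaptive Estimation," *IEEE Trans. Signal Proc.*, vol. 62, pp. 4723–4736, 2014.

[7] Y. Lin, I. Shames, and D. Nešić, "Online Convex Optimization Using Coordinate Descent Algorithms," arXiv:2201.10017.

[8] N. Bastianello, L. Madden, R. Carli, and E. Dall'Anese, "A Stochastic Operator Framework for Static and Online Optimization with Sub-Weibull Errors," arXiv:2105.09884.

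[9] S. Pafka, M. Potters, and I. Kondor, "Exponential Weighting and Random-Matrix-Theory-Based Filtering of Financial Covariance Matrices for Portfolio Optimization," arXiv:cond-mat/0402573.

[10] W. Xiao and M.L. Honig, "Large System Transient Analysis of Adaptive Least Squares Filtering," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[11] A. Vakili and B. Hassibi, "A Stieltjes Transform Approach for Analyzing the RLS Adaptive Filter," in *Proc. Allerton Conf.*, 2008.

[12] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, "SGD in the Large: Average-Case Analysis, Asymptotics, and Stepsize Criticality," arXiv:2102.04396.

[13] T.L. Lai and C.Z. Wei, "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals Stat.*, vol. 10, pp. 154–166, 1982.

[14] M. Anshelevich, "Appell Polynomials and Their Relatives," *Int. Math. Res. Not.*, no. 65, 2004.

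[15] H. Berestycki, L. Nirenberg, and S.R.S. Varadhan, "The Principal Eigenvalue and Maximum Principle for Second-Order Elliptic Operators in General Domains," *Comm. Pure Appl. Math.*, vol. 47, pp. 47–92, 1994.

[16] B.S. Kashin, "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, pp. 334–351, 1977.

[17] J.W. Silverstein and Z.D. Bai, "On the Empirical Distribution of Eigenvalues of a Class of Large Dimensional Random Matrices," *J. Multivariate Anal.*, vol. 54, pp. 175–192, 1995.

[18] A. Guntuboyina and H. Leeb, "Concentration of the Spectral Measure of Large Wishart Matrices with Dependent Entries," *Electron. Commun. Probab.*, vol. 14, pp. 334–342, 2009.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.

[20] M. Rudelson and R. Vershynin, "Smallest Singular Value of a Random Rectangular Matrix," *Comm. Pure Appl. Math.*, vol. 62, pp. 1707–1739, 2009.

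[21] S. Dasgupta and A. Gupta, "An Elementary Proof of a Theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, pp. 60–65, 2003.
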